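# ADAPTIVE DWO ESTIMATOR FOR UNKNOWN LIPSCHITZ CONSTANT AND UNKNOWN NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression function on $[-1/2,1/2]$ with Lipschitz derivative is to be estimated at a point $x_0$. It is observed in i.i.d. Gaussian noise at $n\ge3$ fixed design points, not all equal. The adaptive Direct Weight Optimization (DWO) estimator of Juditsky, Nazin, Roll and Ljung chooses the Lipschitz constant $L$ from the data, but needs the noise level $\sigma$ and an upper bound on $L$. We drop both requirements. For every such design we determine, up to absolute constants, which mean-square error bounds $r^2(L,\sigma)$ a single estimator can meet, where $r$ is continuous, non-decreasing and subhomogeneous. The criterion is an explicit Gaussian expectation, and a DWO algorithm with input $r$ meets, up to a constant, every bound that passes it. The earlier bound follows in a sharper form. For estimators with the parametric rate on affine functions, examples show that an unknown $\sigma$ can raise the price of adaptation from $\ln n$ to a power of $n$.

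**Keywords:** Non-parametric regression, Adaptive algorithms, Unknown variance, Mean-square error, Convex programming

## 1. INTRODUCTION

Recovering the value $f(x_0)$ from noisy observations

$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n,$$

is a basic step of local modelling in system identification, where the points $x_i$ are often very irregular. Kernel and local polynomial methods use linear estimators $\sum_iw_iy_i$ with weights of a prescribed shape. The DWO method (Sacks and Ylvisaker, 1978; Roll *et al.*, 2005) instead minimizes a bound on the maximum mean-square error (MSE) over all weights. This bound involves the Lipschitz constant $L$ of $f'$ and the noise level $\sigma$.

Juditsky *et al.* (2004) selected $L$ by the method of Lepski (1990), losing a logarithmic factor. For known $\sigma$ this loss is now well understood. See (Brown and Low, 1996) for lower bounds, (Cai and Low, 2005) for nested convex classes, and (Lepski and Spokoiny, 1997; Klemelä and Tsybakov, 2001) for exact asymptotic constants. Irregular designs are treated in (Spokoiny, 1998; Gaïffas, 2005).

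An unknown $\sigma$ is usually replaced by an estimate such as that of Gasser *et al.* (1986). Chichignoud and Lederer (2014) adapt to the whole noise distribution, for random designs and sufficiently large samples. In sparse models, on the other hand, an unknown $\sigma$ is known to change the attainable risks (Giraud *et al.*, 2012; Collier *et al.*, 2018).

However, these results do not say what can be attained on a given design when $L$ and $\sigma$ are both arbitrary. The difficulty is that a rough function observed accurately may look like a smooth function observed in strong noise. The goal of this paper is to answer that question up to absolute constants, for Gaussian noise and for bounds with the mild regularity stated in Section 2. It turns out that the design matters only through its modulus of continuity and $n-2$ products of spacings.

## 2. PROBLEM STATEMENT

Let $x_0\in(-1/2,1/2)$, and let $x_1,\dots,x_n\in[-1/2,1/2]$, $n\ge3$, be non-random and not all equal. Repetitions are allowed. With $f(X)=(f(x_1),\dots,f(x_n))^T$, we observe

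$$y=f(X)+\sigma\xi,\qquad \xi\sim N(0,I_n).\tag{1}$$

The law of $y$ is denoted by $P_{f,\sigma}$, or by $P_{\theta,\sigma}$ for a general mean $\theta\in\mathbb R^n$. Let $\mathcal F(L)$ be the class of differentiable functions with $|f'(u)-f'(v)|\le L|u-v|$. The risk of an estimator $\tilde f$ is

$$\mathcal R_n(\tilde f,L,\sigma)=\sup_{f\in\mathcal F(L)}E_{f,\sigma}(\tilde f-f(x_0))^2 .$$

Put $\tilde x_i=x_i-x_0$ and $\mathcal W=\{w:\sum w_i=1,\ \sum w_i\tilde x_i=0\}$. For known $L$ and $\sigma$, the DWO estimator has risk at most

$$U_n^*(L,\sigma)=\min_{w\in\mathcal W}\Big\{\Big(\frac L2\sum_i|w_i|\tilde x_i^2\Big)^2+\sigma^2\|w\|^2\Big\}.$$

Theorem 1 of (Juditsky *et al.*, 2004) assumes that $\sigma$ and an interval $[U_n^{\min},U_n^{\max}]$ containing $U_n^*=U_n^*(L,\sigma)$ are known. It bounds the MSE of an adaptive estimator by a constant times

$$U_n^*\Big(1+\ln\frac{U_n^*}{U_n^{\min}}\Big)+U_n^{\min}\ln\frac{U_n^{\max}}{U_n^*}.\tag{2}$$

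We shall use the exact maximum bias of $w\in\mathcal W$ over $\mathcal F(1)$. By Taylor's formula it equals

$$B(w)=\int_{-1/2}^{1/2}\Big|\sum_iw_i(x_i-t)_+-(x_0-t)_+\Big|\,dt\ \le\ \frac12\sum_i|w_i|\tilde x_i^2 .$$

The modulus of continuity is, for $\sigma>0$,

$$\omega(L,\sigma)=\min_{w\in\mathcal W}\{LB(w)+\sigma\|w\|\}=\sup\{h(x_0):h\in\mathcal F(L),\ \|h(X)\|\le\sigma\}.\tag{3}$$

The second equality is the usual Lagrange duality (Donoho, 1994). Indeed, with the constraint $\|h(X)-u\|\le\sigma$ the supremum is concave in $u$, and a supergradient at $u=0$ is a minimizing $w$.

A **profile** is a continuous function $r:[0,\infty)^2\to[0,\infty)$ that is non-decreasing in each argument and subhomogeneous:

$$r(uL,u\sigma)\le u\,r(L,\sigma),\qquad u\ge1.\tag{4}$$

Fix $\bar\sigma\in(0,\infty]$, where $\bar\sigma=\infty$ means that nothing is known about $\sigma$. An estimator **attains** $r$ if its risk is at most $r^2(L,\sigma)$ for all $L\ge0$ and $0<\sigma\le\bar\sigma$. The problem is to describe the attainable profiles.

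Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. ADAPTIVE DWO ESTIMATOR

We first extract the information on the noise level by deleting observations one at a time, as in the lifting scheme of Jansen *et al.* (2009). Start with $J_0=\{1,\dots,n\}$. At step $j=1,\dots,n-2$, obtain $J_j$ from $J_{j-1}$ by deleting one index $i$, as follows.

- If $x_i=x_{i'}$ for two indices of $J_{j-1}$, delete $i$ and put $z_j(y)=y_i-y_{i'}$, $d_j=0$.
- Otherwise, among the interior points of $J_{j-1}$, with left and right neighbours $i^-$ and $i^+$, delete one that minimizes
$$\delta_i=\tfrac12(x_i-x_{i^-})(x_{i^+}-x_i).$$
Let $d_j$ be this minimum. Let $z_j(y)$ be $y_i$ minus the value at $x_i$ of the chord through $(x_{i^-},y_{i^-})$ and $(x_{i^+},y_{i^+})$.

Deletions can only increase the remaining $\delta_i$, so $d_1\le\dots\le d_{n-2}$. The error bound for linear interpolation gives

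$$|z_j(f(X))|\le Ld_j,\qquad f\in\mathcal F(L).\tag{5}$$

Renumber the observations in the order in which they first enter $z_1,z_2,\dots$, with any unused one last. Then $z_j$ involves only indices $i\le3j$. Introduce the norm

$$\|e\|_*=\inf\Big\{u>0:\ \sum_{i\le m}\exp(e_i^2/u^2)\le2m\ \text{ for }m=1,\dots,n\Big\}.$$

The smallest noise level compatible with the data and a given $L$ is measured by the convex program

$$S_L(y)=\min\{\|e\|_*:\ |z_j(y-e)|\le Ld_j,\ j=1,\dots,n-2\}.\tag{6}$$

Next, put $v_0=\min_{w\in\mathcal W}\|w\|$ and, for $u\ge v_0$,

$$b(u)=\min\{B(w):w\in\mathcal W,\ \|w\|\le u\}.$$

Let $v_k=2^kv_0$ and $b_k=b(v_k)$, with minimizer $w^{(k)}$. The infimum of $B$ over $\mathcal W$ is attained, being an $L^1$-distance to a finite-dimensional affine space. Let $K$ be the first index for which $b_K$ equals this infimum.

The algorithm takes a profile $r$ as input and uses an absolute constant $\kappa$ fixed in Appendix A. It is a variant of the rules of Lepski (1990) and Goldenshluger and Nemirovski (1997).

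1. Compute the auxiliary estimates $\hat f_n^{(k)}=y^Tw^{(k)}$, $k=0,\dots,K$.
2. Put $\hat r(L)=r(L,S_L(y))$ and, for $k=1,\dots,K$,
$$t_k=\inf\{\kappa\hat r(L):\ L\in2^{\mathbb Z},\ \kappa\hat r(L)<Lb_{k-1}\},\qquad\inf\emptyset=\infty .$$
3. Put $T_0=\hat f_n^{(0)}$. For $k=1,\dots,K$, let $T_k$ be the point of $I_k=[\hat f_n^{(k)}-t_k,\hat f_n^{(k)}+t_k]$ nearest to $T_{k-1}$. The adaptive estimate is $\hat f_n=T_K$.

## 4. MAIN RESULTS

Let $\eta_0,\dots,\eta_{n-2}$ be independent $N(0,1)$ variables. For $s>0$ define

$$\rho_s(L)=\min\Big\{s,\ \max_{1\le j\le n-2}(s|\eta_j|-Ld_j)_+\Big\},$$

$$\Gamma(r,s)=E\sup_{L\ge0}\big[\omega(L,s|\eta_0|)-r(L,\rho_s(L))\big]_+^2 .\tag{7}$$

Informally, pure noise of level $s$ can be mistaken for a function of $\mathcal F(L)$ with value $\pm\omega(L,s|\eta_0|)$ at $x_0$, observed at noise level $\rho_s(L)$. The quantity $\Gamma$ is the error that the promise $r$ then forces at $f=0$.

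**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every design of Section 2, every $x_0$ and every profile $r$.*

*(i) The estimator of Section 3 with input $r$ satisfies, for all $L\ge0$ and $\sigma>0$,*

$$\mathcal R_n(\hat f_n,L,\sigma)\le C\big[r^2(L,\sigma)+\Gamma(r,\sigma)\big].\tag{8}$$

*(ii) If any estimator $\tilde f$ attains $r$, then for all $0<s\le\bar\sigma$*

$$\Gamma(Cr,s)\le C\,\mathcal R_n(\tilde f,0,s).\tag{9}$$

*Consequently, the condition*

$$\Gamma(Cr,s)\le C\,r^2(0,s)\quad\text{for all }0<s\le\bar\sigma\tag{10}$$

*is necessary for $r$ to be attainable. It is also sufficient for the estimator with input $Cr$ to attain an absolute multiple of $r$.*

An explicit profile is available on every design. Put $\tau_0=\sigma$ and, for $1\le k\le n-2$,

$$D_k=\min_{k\le m\le n-2}\frac{d_m}{\sqrt{\ln(em/k)}},\qquad \tau_k=\tau_k(L,\sigma)=\sqrt k\,\min\{\bar\sigma,\ \sigma+LD_k\}.$$

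For $k>n-2$ put $\tau_k=\sqrt k\,\bar\sigma$. Fix $v\ge v_0$ and, with a sufficiently large absolute constant $C_0$, let

$$r(L,\sigma)=C_0\min_{0\le k\le K}\{Lb(2^kv)+2^kv\,\tau_k\}.\tag{11}$$

**Corollary 2.** *Let $0<\sigma\le\bar\sigma$ and $U_n^*(L,\sigma)\ge\sigma^2v^2$, the latter being automatic for $v=v_0$. Put $\ell=\lceil1+\ln(U_n^*(L,\sigma)/(\sigma^2v^2))\rceil$. If $\tau_\ell<\infty$, the estimator with input (11) satisfies*

$$\mathcal R_n(\hat f_n,L,\sigma)\le C\,U_n^*(L,\tau_\ell).\tag{12}$$

*In particular,*

$$\mathcal R_n(\hat f_n,L,\sigma)\le C\,U_n^*(L,\sigma\sqrt\ell)\le C\ell\,U_n^*(L,\sigma)\tag{13}$$

*if $\sigma=\bar\sigma$. The bound (13) also holds for any $\bar\sigma$, including $\bar\sigma=\infty$, if $L\le n^2\sigma$ and $\ell\le n/2-1$.*

For known $\sigma$, take $\bar\sigma=\sigma$ and $v^2=\max\{v_0^2,U_n^{\min}/\sigma^2\}$. Then (13) removes the second term of (2) and applies the logarithm to the variance only. For the equidistant design and fixed $L,\sigma>0$, it gives $(\ln n/n)^{4/5}$ in place of $n^{-4/5}\ln n$. This special case is of the type known from (Cai and Low, 2005). The new content of Theorem 1 concerns unknown $\sigma$, where the answer can be quite different.

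To see this, let $x_0=0$ and $\bar\sigma=\infty$. Let the design be the grid $\{i/(2N):|i|\le N\}$ with $m$ extra points, so that $n=2N+1+m$. Call an estimator **regular** if it has the parametric rate on affine functions:

$$\mathcal R_n(\tilde f,0,\sigma)\le M\sigma^2/n\quad\text{for all }\sigma>0.$$

Here $M$ is any fixed number above a suitable absolute constant. On these designs $U_n^*(L,\sigma)\le\sigma^2$. With known $\sigma$, (13) therefore gives regularity together with risk $C\sigma^2\ln n$ for all $L$.

**Corollary 3.** *The following holds for $n$ large enough, with constants depending only on $M$ and $m$.*

*(a) Let $m=0$. The estimator of Corollary 2 with $v=v_0$ is regular and has risk at most $C[U_n^*(L,\sigma\sqrt\ell)+L^2n^{-4}]$ for all $L,\sigma$. Every profile attained by a regular estimator satisfies $r^2(L,\sigma)\ge cL^2n^{-4}$.*

*(b) Let $m\ge1$ be fixed and let all extra points equal $0$. The infimum of the numbers $Q$ for which some regular estimator has risk at most $Q\sigma^2$ for all $L,\sigma$ is of exact order $n^{2/m}$.*

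*(c) Let the extra points be $0$ and $n^{-5}$, and put $\psi^2=\sigma(\sigma+Ld_2)$. At any one prescribed pair $(L,\sigma)$, some regular estimator has risk at most $Cn\psi^2$. However, the infimum of the numbers $Q$ for which some regular estimator has risk at most $Q\psi^2$ for all $L,\sigma$ is of exact order $n\ln n$.*

By (c), there need not be a regular estimator that is best up to a constant at all $(L,\sigma)$. This is why Theorem 1 gives a criterion rather than a single optimal rate.

## 5. CONCLUSION

Under Gaussian noise, whenever any procedure attains a profile on a given design, an adaptive DWO estimator attains it up to an absolute constant. Neither $\sigma$ nor an upper bound on $L$ has to be supplied. Ignorance of $\sigma$ does not affect the bound (13) in the range given in Corollary 2, but outside that range it can cost a power of $n$. The constants produced by the proofs, including $\kappa$, are very large, and practical use would require calibration.

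## REFERENCES

- de Boor, C. (1975). How small can one make the derivatives of an interpolating function? *J. Approx. Theory* **13**, 105–116.
- Brown, L.D. and M.G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.
- Cai, T.T. and M.G. Low (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311–2343.
- Chichignoud, M. and J. Lederer (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20**, 1560–1599.
- Collier, O., L. Comminges, A.B. Tsybakov and N. Verzelen (2018). Optimal adaptive estimation of linear functionals under sparsity. *Ann. Statist.* **46**, 3130–3150.
- Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.
- Gaïffas, S. (2005). On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715.
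- Gasser, T., L. Sroka and C. Jennen-Steinmetz (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73**, 625–633.
- Giraud, C., S. Huet and N. Verzelen (2012). High-dimensional regression with unknown variance. *Statist. Sci.* **27**, 500–518.
- Goldenshluger, A. and A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6**, 135–170.
- Jansen, M., G.P. Nason and B.W. Silverman (2009). Multiscale methods for data on graphs and irregular multidimensional situations. *J. R. Stat. Soc. B* **71**, 97–125.
- Juditsky, A., A. Nazin, J. Roll and L. Ljung (2004). Adaptive DWO estimator of a regression function. In: *Proc. NOLCOS 2004*. Stuttgart. Also Report LiTH-ISY-R-2794, Linköping University.
- Klemelä, J. and A.B. Tsybakov (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29**, 1567–1600.
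- Lepski, O.V. (1990). One problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.
- Lepski, O.V. and V.G. Spokoiny (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512–2546.
- Roll, J., A. Nazin and L. Ljung (2005). Nonlinear system identification via direct weight optimization. *Automatica* **41**, 475–490.
- Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**, 1122–1137.
- Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633.
- Spokoiny, V.G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* **26**, 1356–1378.

## APPENDIX A

This appendix proves Theorem 1. For a countable set $\mathcal A\subset(0,\infty)^2$ put

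$$p_s(\mathcal A)=P\{\rho_s(L)\le\sigma\text{ for some }(L,\sigma)\in\mathcal A\}.$$

Let $a\ge1$ be the constant of Lemma 4, stated after the proof, and set $\kappa=8a$.

**1)** We begin with (i) and denote the true noise level by $s$. By (4), and by continuity at $L=0$, it suffices to treat $f\in\mathcal F(L)$ with $L\in2^{\mathbb Z}$. By (5), $e=s\xi$ is feasible in (6). Hence $\hat r(L)\le r(L,s)\max\{1,\|\xi\|_*\}$.

The averages $m^{-1}\sum_{i\le m}e^{\xi_i^2/4}$ form a reverse martingale with mean $\sqrt2$. Their maximum $H$ thus satisfies $P\{H>x\}\le\sqrt2/x$. Jensen's inequality gives $\|\xi\|_*^2\le4\max\{1,\log_2H\}$. Therefore

$$E\hat r^2(L)\le9r^2(L,s).\tag{14}$$

**2)** Put $Z_k=(s|\xi^Tw^{(k)}|-t_k)_+$ and $Z^2=\sum_{k=1}^KZ_k^2$. Let $k$ be the largest index in $\{1,\dots,K\}$ with $\kappa\hat r(L)<Lb_{k-1}$, and $k=0$ if there is none. Then $Lb_k\le\kappa\hat r(L)+Lb_K$.

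If $k=0$, then $|T_0-f(x_0)|\le Lb_0+s|\xi^Tw^{(0)}|$. If $k\ge1$, then $t_k\le\kappa\hat r(L)$, so

$$|T_k-f(x_0)|\le2\kappa\hat r(L)+Lb_k+Z.$$

For $l>k$, the distance from $f(x_0)$ to $I_l$ is at most $Lb_k+Z$. After projection on $I_l$, the error is at most the larger of this distance and the previous error. Thus

$$|\hat f_n-f(x_0)|\le3\kappa\hat r(L)+Lb_K+s|\xi^Tw^{(0)}|+Z.\tag{15}$$

Let $W$ be the supremum of the positive parts in (7), so that $EW^2=\Gamma(r,s)$. By (3),

$$\max\{Lb_K,\ sv_0|\eta_0|\}\le\omega(L,s|\eta_0|)\le r(L,s)+W .$$

This controls the two middle terms of (15). By (14), it remains to show that $EZ^2\le CEW^2$.

**3)** For $\|u\|\le1$, $\lambda>0$ and a Borel set $A$, exponential tilting gives

$$P\{u^T\xi>\lambda,\ \theta+s\xi\in A\}\le e^{-\lambda^2/2}P_{\theta+s\lambda u,s}(A).$$

Put $\pi_k(t)=\sup_\theta P_{\theta,s}\{t_k<t\}$ and $\lambda_k=t/(sv_k)$. Since $Z_k^2\le\int_0^\infty2t\,1\{t_k<t<s|\xi^Tw^{(k)}|\}\,dt$ and $\pi_k$ is non-decreasing,

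$$EZ_k^2\le\int_0^\infty4te^{-\lambda_k^2/2}\pi_k(t)\,dt\le C\int_{sv_k}^\infty te^{-\lambda_k^2/2}\pi_k(t)\,dt.\tag{16}$$

Let $\mathcal A$ consist of the positive rational pairs $(L',\sigma)$ with $\kappa r(L',\sigma)<\min\{t,L'b_{k-1}\}$. By continuity of $r$, the event $t_k<t$ implies $S_{L'}(y)\le\sigma$ for some pair in $\mathcal A$. Lemma 4(a) gives $\pi_k(t)\le Cp_s(a\mathcal A)$.

Suppose that $\rho_s(aL')\le a\sigma$ for a pair in $\mathcal A$, and put $u=a\max\{1,t/(L'b_{k-1})\}$. Then $uL'b_{k-1}\ge t$ and $\rho_s(uL')\le u\sigma$. By (4),

$$r(uL',\rho_s(uL'))\le u\,r(L',\sigma)\le t/8.$$

Every $w\in\mathcal W$ has $B(w)\ge b_{k-1}$ or $\|w\|>v_{k-1}$. So, if also $|\eta_0|\ge\lambda_k/2$, then

$$\omega(uL',s|\eta_0|)\ge\min\{t,\ s|\eta_0|v_{k-1}\}\ge t/4,$$

and hence $W\ge t/8$. The variable $\eta_0$ is independent of $\rho_s$, and $P\{|\eta_0|\ge\lambda/2\}\ge ce^{-\lambda^2/4}$. It follows that

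$$\pi_k(t)\le Ce^{\lambda_k^2/4}P\{W\ge t/8\}.$$

Substitute this in (16). As $\sum_{k:\lambda_k\ge1}e^{-\lambda_k^2/4}\le C$ for every $t$, we obtain

$$EZ^2\le C\int_0^\infty tP\{W\ge t/8\}\,dt\le CEW^2 .$$

This proves (i).

**4)** We turn to (ii). Put $\kappa_1=150a$. For $t,\lambda>0$, let $\mathcal A_{t,\lambda}$ consist of the positive rational pairs with

$$\omega(L,s\lambda)>t,\qquad\kappa_1r(L,\sigma)<2t,$$

and let $F_t=\{y:|\tilde f(y)|\ge t/8\}$. We claim that

$$p_s(\mathcal A_{t,\lambda})\le Ce^{\lambda^2/8}P_{0,s}(F_t).\tag{17}$$

It suffices to bound $p_s(\mathcal A)$ for a finite non-empty $\mathcal A\subset\mathcal A_{t,\lambda}$. Let $L_*$ be the smallest $L$ in $\mathcal A$. By (3), there is $h\in\mathcal F(L_*)$ with $h(x_0)\ge t/2$ and $\|h(X)\|\le s\lambda/2$. Put

$$A=F_t\cup\{y:\ y+h(X)\in F_t\text{ and }y-h(X)\in F_t\}.$$

Take $(L,\sigma)\in\mathcal A$, $g\in\mathcal F(aL)$ and $\sigma'=\min\{a\sigma,s\}$. The functions $g$ and $g\pm h$ lie in $\mathcal F(2aL)$. At each of them, with noise level $\sigma'$, the root MSE of $\tilde f$ is at most $4at/\kappa_1$. Moreover, either $|g(x_0)|\ge t/4$, or $|g(x_0)\pm h(x_0)|\ge t/4$ for both signs. Chebyshev's inequality gives

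$$P_{g,\sigma'}(A)\ge1-2(32a/\kappa_1)^2\ge0.9 .$$

Lemma 4(b), applied to $a\mathcal A$, yields $p_s(\mathcal A)\le CP_{0,s}(A)$.

On the half-space $y^Th(X)\le0$, the density of $P_{0,s}$ at $y$ is at most $e^{\lambda^2/8}$ times its density at $y+h(X)$. On the other half-space the same holds with $y-h(X)$. Hence $P_{0,s}(A)\le3e^{\lambda^2/8}P_{0,s}(F_t)$, which proves (17).

**5)** Suppose the bracket in the definition of $\Gamma(\kappa_1r,s)$ is positive at some $L$. Take $\lambda=\lceil|\eta_0|\rceil$ and $t\in2^{\mathbb Z}$ with $t<\omega(L,s\lambda)\le2t$. The bracket is then at most $2t$. Slightly increasing $L$ and $\rho_s(L)$ gives a pair $(L',\sigma)\in\mathcal A_{t,\lambda}$ with $\rho_s(L')\le\sigma$. By independence and (17),

$$\Gamma(\kappa_1r,s)\le\sum_{\lambda=1}^\infty e^{-(\lambda-1)^2/2}\sum_{t\in2^{\mathbb Z}}4t^2p_s(\mathcal A_{t,\lambda})\le C\sum_{t\in2^{\mathbb Z}}t^2P_{0,s}(F_t)\le CE_{0,s}\tilde f^2 .$$

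This proves (ii). The assertions about (10) follow from (8), (9) and $r(0,s)\le r(L,s)$. $\square$

**Lemma 4.** *There are absolute constants $a\ge1$ and $C$ such that the following holds for every $s>0$ and every countable $\mathcal A\subset(0,\infty)^2$.*

*(a) For all $\theta\in\mathbb R^n$,*
$$P_{\theta,s}\{S_L(y)\le\sigma\text{ for some }(L,\sigma)\in\mathcal A\}\le Cp_s(a\mathcal A).$$

*(b) Let $A$ be a Borel set with $P_{g,\min\{\sigma,s\}}(A)\ge0.9$ for all $(L,\sigma)\in\mathcal A$ and $g\in\mathcal F(L)$. Then $p_s(a^{-1}\mathcal A)\le CP_{0,s}(A)$.*

## APPENDIX B

We prove Lemma 4 after two auxiliary statements. Write $G(x)=P\{|\eta_0|\le x\}$, and note that $G(x)\le x$.

For an index set $J$ with distinct design points, let $\Theta(J)$ be the set of $\theta\in\mathbb R^J$ such that each interior $\theta_i$ deviates from the chord through its neighbours by at most $\delta_i=\delta_i(J)$. Equivalently, the jump $\Delta_i$ between the two chord slopes at $x_i$ satisfies $|\Delta_i|\le(x_{i^+}-x_{i^-})/2$. Let $m_0$ be the number of steps with $d_j=0$.

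**Lemma 5.** *Let $L>0$ and $m_0\le m\le n-2$.*

*(a) There is a linear interpolation rule that maps $L\Theta(J)$ into $\mathcal F(3L)$.*

*(b) If a design point $x$ lies strictly between adjacent points $x'<x''$ of $J_m$, then $(x-x')(x''-x)\le4d_m$.*

*(c) $\prod_iG(L\delta_i(J_m))\ge\prod_{j>m}G(Ld_j)^3$, where $i$ runs over the interior points of $J_m$.*

*(d) The set $\Theta_0$ of vectors in $\Theta(J_{m_0})$ that vanish on $J_m$ has $(m-m_0)$-dimensional volume at least $\prod_{m_0<j\le m}(d_j/2)$. On $\Theta_0$ one has $|z_j|\le d_j$ for $j>m_0$.*

*Proof.* (a) This is a weak form of Favard's theorem, see (de Boor, 1975). At an interior point prescribe the slope of the parabola through it and its neighbours. At an extreme point prescribe the chord slope, and extend linearly beyond it. On a gap of length $h$, both prescribed slopes differ from the chord slope by at most $Lh/2$. The cubic Hermite interpolant therefore has second derivative at most $(4+2)(Lh/2)/h=3L$ in absolute value.

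For (b) and (d), let $h_0,h_1,h_2,h_3$ be the consecutive gaps around a point at the moment of its deletion, the point lying between $h_1$ and $h_2$. Minimality of $\delta_i$ gives

$$h_2\le h_0,\qquad h_1\le h_3,\tag{18}$$

whenever the outer gap in question exists.

(b) Let $u$ be the last point deleted from $(x',x'')$. By symmetry assume $\delta:=u-x'\le x''-u$. Then $\delta(x''-x')\le4d_m$, which settles all points within $\delta$ of $x'$ or $x''$.

If $u'$ is the last point deleted from $(u,x'')$, then (18) gives $x''-u'\le\delta$. Only points of $(u,u')$ remain. If $u''$ is the last one deleted there, (18) gives $u'-u''\le\delta$ and $u''-u\le\delta$. Thus $x''-x'\le4\delta$, and $(x-x')(x''-x)\le(x''-x')^2/4\le4d_m$.

(c) Each deletion removes one of the numbers $\delta_i$ and changes at most two others. After $l-1$ further deletions, one of the $3l-2$ smallest is therefore unchanged. So the $i$-th smallest is at least $d_{m+\lceil i/3\rceil}$, which gives (c).

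(d) Deleting $i$ adds $h_2\Delta_i/(h_1+h_2)$ to $\Delta_{i^-}$ and $h_1\Delta_i/(h_1+h_2)$ to $\Delta_{i^+}$. The permitted bounds grow by $h_2/2$ and $h_1/2$. Hence restriction maps $\Theta(J_{j-1})$ into $\Theta(J_j)$, which proves the last assertion.

Let $V(J)$ be the volume of the section of $\Theta(J)$ on which both extreme values vanish. If $J$ has consecutive gaps $g_l$, the tridiagonal map from interior values to jumps has determinant $\pm\sum g_l/\prod g_l$, by induction on the number of gaps. Thus

$$V(J)=\frac{\prod_lg_l\ \prod_l(g_l+g_{l+1})}{\sum_lg_l}.$$

By (18),

$$\frac{V(J_{j-1})}{V(J_j)}=h_1h_2\,\frac{h_0+h_1}{h_0+h_1+h_2}\,\frac{h_2+h_3}{h_1+h_2+h_3}\ge\frac{d_j}2,$$

where a fraction is omitted if its outer gap does not exist. By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. Integration over the coordinates in $J_m$ therefore gives $V(J_{m_0})\le\mathrm{vol}(\Theta_0)V(J_m)$, and (d) follows. $\square$

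Put $\Pi(L,\sigma)=\prod_{j=1}^{n-2}G(\sigma+Ld_j)$.

**Lemma 6.** *There is an absolute constant $a_0\ge1$ such that the following holds for $L>0$ and $0<\sigma<1$.*

*(a) If $\sigma\le1/a_0$, then $P_{\theta,1}\{S_L(y)\le\sigma\}\le\Pi(a_0L,a_0\sigma)$ for all $\theta$.*

*(b) If $P_{g,\sigma}(A)\ge3/4$ for all $g\in\mathcal F(L)$, then $P_{0,1}(A)\ge\frac12\Pi(L/a_0,\sigma/a_0)$.*

*Proof.* Write $\beta_j=\sigma+Ld_j$.

**1)** For (a), put $\gamma_i=\beta_{\lceil i/3\rceil}/\sigma\ge1$ and $\mu_i=e^{-\gamma_i^2/2}$. If $S_L(y)\le\sigma$, take a feasible $e$ with $\|e\|_*\le\sigma$. Round each $e_i$ towards zero to $\nu_i=k_i\sigma\gamma_i$, $k_i\in\mathbb Z$. The contrast $z_j$ involves only indices $i\le3j$, and its coefficients have absolute sum $2$. Hence

$$|z_j(y-\nu)|\le3\beta_j\quad\text{for all }j.\tag{19}$$

The variable deleted at step $j$ has coefficient $1$ in $z_j$ and enters no later contrast. Integrate these variables out in the order of deletion. Since a centred interval has the largest Gaussian measure among its translates, (19) has probability at most $\prod_jG(3\beta_j)$ for each fixed $\nu$.

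To count the possible $\nu$, note that $\sum_{i\le m}(e^{k_i^2\gamma_i^2}-1)\le m$ for every $m$. As $\mu_i$ is non-increasing, summation by parts gives $\sum_i\mu_i(e^{k_i^2\gamma_i^2}-1)\le\sum_i\mu_i$. The number of possible $\nu$ is thus at most

$$\prod_ie^{\mu_i}\sum_{k\in\mathbb Z}\exp\{-\mu_i(e^{k^2\gamma_i^2}-1)\}\le\prod_ie^{\mu_i}(1+4\mu_i)\le\prod_j\exp\{15e^{-\beta_j^2/(2\sigma^2)}\}.$$

Here $e^{-x}\le1/x$ was used for $k\ne0$.

It remains to check that, with $a_1=5e^{15}$ and $\sigma$ below an absolute constant,

$$\exp\{15e^{-\beta^2/(2\sigma^2)}\}\,G(3\beta)\le G(a_1\beta)\quad\text{for all }\beta>0.$$

For $\beta\le1/a_1$ this follows from $G(a_1\beta)\ge0.6a_1\beta$. For $\beta>1/a_1$, the left side exceeds $G(3\beta)$ by at most $e^{15}e^{-\beta^2/(2\sigma^2)}$. The right side exceeds it by at least $G(4\beta)-G(3\beta)\ge e^{-8\beta^2}/(2a_1)$. The latter is larger, uniformly in $\beta>1/a_1$, when $\sigma$ is small enough. This proves (a).

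**2)** For (b), rescale $L$ so that the hypothesis holds on $\mathcal F(8L)$. We use a random regression function that imitates noise, a familiar device in lower bounds with unknown variance (cf. Collier *et al.*, 2018).

Let $m=\#\{j:Ld_j<1\}$ and $J=J_m$. Independently of each other and of $\xi$, draw $\theta\sim N(0,(1-\sigma^2)I)$ in $\mathbb R^J$ and $\vartheta$ uniformly from $L\Theta_0$. Let $g$ be the sum of their interpolants from Lemma 5(a), and put $y=g(X)+\sigma\xi$. Then $y_J$ is standard Gaussian.

On the event $\mathcal E=\{\theta\in\sqrt2L\Theta(J)\}$ we have $g\in\mathcal F(8L)$. Šidák's (1967) inequality states that, for centred jointly Gaussian $\zeta_0,\dots,\zeta_p$,

$$P\{|\zeta_i|\le c_i,\ 0\le i\le p\}\ge P\{|\zeta_0|\le c_0\}\,P\{|\zeta_i|\le c_i,\ 1\le i\le p\}.$$

It implies $E(\theta_i^2\mid\mathcal E)\le1$. As each deviation from a chord has variance at most $2$, it also gives, with Lemma 5(c),

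$$P(\mathcal E)\ge\prod_{j>m}G(Ld_j)^3.$$

By Lemma 5(b), on $\mathcal E$ the value of $g$ at a deleted point is within $16$ of a convex combination of two coordinates of $\theta$. Hence $E(y_i^2\mid\mathcal E)\le18^2$ for $i\notin J$. Markov's inequality and the hypothesis give

$$P\{y\in A,\ \|y_{J^c}\|^2\le1300m\}\ge\tfrac12P(\mathcal E).\tag{20}$$

**3)** We now bound the density of $y$. Let $u_j$ be the contribution of $\vartheta$ to $z_j(y)$, so that $u_j=0$ for $j\le m_0$. The map $\vartheta\mapsto(u_j)_{m_0<j\le m}$ is triangular with unit diagonal. By Lemma 5(d), the law of $(u_j)_{j\le m}$ is at most $4^m$ times the product of the uniform laws on $[-Ld_j,Ld_j]$.

Under this product law, condition on $\theta$, $\xi_J$ and the variables $u_l,\xi_i$ belonging to the steps $j+1,\dots,m$. Then $z_{j+1}(y),\dots,z_m(y)$ are fixed, while $z_j(y)$ is a constant plus $u_j+\sigma\xi_i$, with $i$ deleted at step $j$. Its conditional density is at most

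$$\min\{(2Ld_j)^{-1},\ (\sqrt{2\pi}\,\sigma)^{-1}\}\le1/\beta_j.$$

For fixed $y_J$, the map $y_{J^c}\mapsto(z_j(y))_{j\le m}$ preserves volume. So the density of $y$ is at most $4^m\prod_{j\le m}\beta_j^{-1}$ times the standard Gaussian density of $y_J$. On the set in (20), the standard Gaussian density of $y_{J^c}$ is at least $c^m$. Therefore

$$P_{0,1}(A)\ge\frac12\prod_{j\le m}(c\beta_j)\prod_{j>m}G(Ld_j)^3 .$$

For $j\le m$ use $c\beta_j\ge G(c\beta_j)$. For $j>m$ use $Ld_j\ge\max\{1,\beta_j/2\}$ and $G(x)^3\ge G(x/8)$, $x\ge1$. The last inequality follows from $G(1)^3>G(3/8)$ for $x\le3$, and from $3(1-G(x))\le1-G(x/8)$ for $x\ge3$. This proves (b). $\square$

*Proof of Lemma 4.* By scaling and monotone convergence, assume that $s=1$ and $\mathcal A$ is finite. Put $a=2a_0$.

Split $\mathcal A$ into classes. One exceptional class contains the pairs with $\sigma<Ld_1$. The other pairs are grouped according to the interval $[2^l,2^{l+1})$ containing $\sigma$. In each non-empty class $I$ choose a pair $(L_I,\sigma_I)$ with the largest $L$. If $u>0$ and $u\sigma<1$ throughout $\mathcal A$, then

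$$\sum_I\Pi(uL_I,u\sigma_I)\le Cp_1(u\mathcal A).\tag{21}$$

Indeed, each term is the probability of a box $\{|\eta_j|\le u(\sigma_I+L_Id_j),\ j\ge1\}$ contained in the event defining $p_1(u\mathcal A)$. This handles the exceptional class. For the class with index $l$, the first half-side $\beta$ lies in $[u2^l,u2^{l+2})$ and is less than $2$. The part of the box where $|\eta_1|>\beta/2$ thus carries a fixed fraction of its probability. At most three such parts overlap, and (21) follows.

(a) If some $\sigma\ge1/a$, then $p_1(a\mathcal A)=1$. Otherwise let $\sigma_I^+$ be the largest $\sigma$ in class $I$. All events of that class lie in $\{S_{L_I}\le\sigma_I^+\}$, and $\sigma_I^++L_Id_j\le2(\sigma_I+L_Id_j)$ for every $j$. By Lemma 6(a), their union has probability at most $\Pi(aL_I,a\sigma_I)$. Apply (21) with $u=a$.

(b) If some $\sigma\ge1$, the hypothesis with $g=0$ suffices. Otherwise put $A_I=A$ for the exceptional class, and

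$$A_I=A\cap\{\sigma_I/20\le|z_1(y)|\le6\sigma_I\}$$

for the others. For the latter classes and $g\in\mathcal F(L_I)$, the variable $z_1(y)/\sigma_I$ is Gaussian under $P_{g,\sigma_I}$, with mean in $[-1,1]$ and variance in $[1,2]$. Hence $P_{g,\sigma_I}(A_I)\ge0.9-0.04-0.08>3/4$.

Lemma 6(b) gives $P_{0,1}(A_I)\ge\frac12\Pi(L_I/a,\sigma_I/a)$. The sets $A_I\subset A$ have bounded overlap. Finally, the inequality for $\sigma_I^+$ shows that the boxes of $(2a)^{-1}I$ lie in the box of $(L_I/a,\sigma_I/a)$. Thus $p_1((2a)^{-1}\mathcal A)\le CP_{0,1}(A)$. Doubling $a$, which preserves (a), completes the proof. $\square$

## APPENDIX C

Here we prove the corollaries. Put $\eta_m^*=\max_{1\le j\le m}|\eta_j|$.

**1)** The function (11) is a minimum of finitely many profiles, infinite terms being omitted, and so is a profile. We show that $\Gamma(r,s)\le2s^2v^2$ for $s\le\bar\sigma$.

For $1\le k\le n-2$, let $m$ attain the minimum in $D_k$. Put $u=\sqrt{\ln(em/k)}$ and $Y_k=\min\{1,\eta_m^*/u\}$. For $k>n-2$ put $Y_k=1$. Either $\rho_s(L)=s$ or $\rho_s(L)+Ld_m\ge s\eta_m^*$. Since $u\ge1$, it follows that $\tau_k(L,\rho_s(L))\ge s\sqrt k\,Y_k$ for all $L$.

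For $x<1$ and $k\le n-2$,

$$P\{Y_k\le x\}=G(xu)^m\le\big(xu\,G(u)^{m/k-1}\big)^k\le(Cx)^k,$$

because $m/k=e^{u^2-1}$ and $1-G(u)\ge ce^{-u^2/2}/u$. In the other cases the final bound is trivial. Using (3) and $E|\eta_0|^{k+2}\le(C\sqrt k)^k$, we get, for $C_0$ large enough,

$$\Gamma(r,s)\le s^2v^2\Big(1+\sum_{k\ge1}4^kE\,\eta_0^2\,1\{C_0\sqrt k\,Y_k\le|\eta_0|\}\Big)\le s^2v^2\Big(1+\sum_{k\ge1}(C/C_0)^k\Big)\le2s^2v^2 .$$

**2)** Let $w$ attain $U_n^*(L,\tau_\ell)$. Since $\tau_\ell\ge\sigma$,

$$\|w\|^2\le\frac{U_n^*(L,\tau_\ell)}{\tau_\ell^2}\le\frac{U_n^*(L,\sigma)}{\sigma^2}\le4^\ell v^2.$$

Let $k$ be the least non-negative integer with $2^kv\ge\|w\|$, or $K$ if that is smaller. Then $k\le\ell$ and $b(2^kv)\le B(w)$. The sequence $\tau_k$ is non-decreasing, so $2^kv\tau_k\le\max\{\sigma v,\ 2\tau_\ell\|w\|\}$. Thus $r^2(L,\sigma)\le CU_n^*(L,\tau_\ell)$, and (8) gives (12).

At a step $j>m_0$ there are $n-1-j$ interior points, and their lengths $x_{i^+}-x_{i^-}$ sum to at most $2$. Hence

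$$d_j\le\tfrac12(n-1-j)^{-2}.\tag{22}$$

For $\ell\le n/2-1$ this gives $D_\ell\le2n^{-2}$. In both cases of (13) we thus have $\tau_\ell\le3\sigma\sqrt\ell$. Corollary 2 is proved.

**3)** On the designs of Corollary 3, $v_0^2\le2/n$ and $d_j\ge1/(2n^2)$ for $j>m$. Moreover,

$$\min\{L/(4n^2),\ \sigma/\sqrt{m+1}\}\le\omega(L,\sigma)\le\sigma.\tag{23}$$

The upper bound uses one observation at $0$. The lower bound uses, in (3), a piecewise quadratic bump at $0$ that vanishes at the other grid points.

The profile $r_0=Lb_0+\sigma v_0$ has $\Gamma(r_0,s)\le s^2v_0^2$, and $\Gamma(\min\{r,r_0\},s)\le\Gamma(r,s)+\Gamma(r_0,s)$. Theorem 1 therefore has two consequences.

- If $\Gamma(r,s)\le3s^2/n$ for all $s$, the estimator with input $\min\{r,r_0\}$ is regular and has risk at most $C(r^2+\sigma^2/n)$.
- If a regular estimator attains $r$, then $\Gamma(Cr,s)\le CMs^2/n$.

From now on constants may depend on $M$ and $m$.

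**4)** In case (a), $\ell\le2+\ln n$. Taking the index $\lfloor n/2\rfloor-1$ in the definition of $D_\ell$ and using (22), we get $\tau_\ell\le\sigma\sqrt\ell+CLn^{-2}$. The weights attaining $U_n^*(L,\sigma\sqrt\ell)$ have norm at most $1$. Substituting them in (12) gives the upper bound.

For the lower bound take $L>0$ and $s=L/(4n^2\sqrt{\ln n})$. Then $\rho_s(L)=0$ with probability at least $1-1/n$. With probability at least $n^{-2/3}$, this holds together with $|\eta_0|\ge\sqrt{\ln n}$. By (23) and step 3,

$$n^{-2/3}\big[L/(4n^2)-Cr(L,0)\big]_+^2\le Cs^2/n .$$

Hence $r(L,\sigma)\ge r(L,0)\ge cLn^{-2}$ for large $n$.

**5)** In case (b), $d_1=\dots=d_m=0$. So $\rho_s(L)\ge s\min\{1,\eta_m^*\}$, with equality for large $L$. Also $P\{\eta_m^*\le x\}$ is of order $x^m$ for $0<x\le1$. By (23), for $Q\ge1$,

$$cs^2Q^{-m/2}\le\Gamma(\sqrt Q\,\sigma,s)\le Cs^2Q^{-m/2}.$$

Assertion (b) now follows from step 3.

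**6)** In case (c), $d_1=0$ and $0<d_2\le n^{-5}$. Put $V_j=\min\{1,|\eta_j|\}$. Then $\rho_s(L)\ge sV_1$, $\rho_s(L)+Ld_2\ge sV_2$ and $P\{V_j\le x\}\le x$.

Given a pair $(L_0,\sigma_0)$, put $u=1+L_0d_2/\sigma_0$ and

$$r^2(L,\sigma)=n\max\{u\sigma^2,\ (\sigma+Ld_2)^2/u\}.$$

This equals $n\psi^2$ at the given pair, and $\Gamma(r,s)\le s^2E\eta_0^4/n=3s^2/n$. Step 3 proves the first assertion.

For the second, let $n\le Q\le n^2$. By (23),

$$\Gamma(\sqrt Q\,\psi,s)\le s^2E\,\eta_0^2\,1\{QV_1V_2\le\eta_0^2\}\le Cs^2\frac{\ln Q}Q .$$

For the reverse bound, take $s=1$ by homogeneity. The event

$$|\eta_0|\ge4,\qquad Q^{-1/2}\le|\eta_2|\le1,\qquad2Q|\eta_1\eta_2|\le1,\qquad\max_{j>2}|\eta_j|\le n$$

has probability at least $cQ^{-1}\ln Q$. On it choose $L=|\eta_2|/d_2\ge n^4$. Then $\rho_1(L)=|\eta_1|\le|\eta_2|$, so $Q\psi^2(L,\rho_1(L))\le1$. On the other hand, $\omega(L,|\eta_0|)\ge2$ by (23).

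Thus $\Gamma(\sqrt Q\,\psi,s)$ is of exact order $s^2Q^{-1}\ln Q$ for $n\le Q\le n^2$. Since it is non-increasing in $Q$, step 3 shows that the critical $Q$ is of order $n\ln n$. Corollary 3 is proved. $\square$
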